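# Sharp Noise Thresholds and Optimal Complexity for $(L_0,L_1)$-Smooth Quasar-Convex Problems with an Inexact Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimization of $(L_0,L_1)$-smooth $\rho$-quasar-convex functions satisfying the Polyak–Łojasiewicz condition with constant $\mu$ is considered when the gradient has an additive error of norm at most $\Delta$. The optimal number of gradient calls is found up to a constant factor, provided that $L_0/\mu$ exceeds a constant and the target accuracy is separated from two thresholds. The first threshold, $\Delta^2/(2\mu)$, is the best accuracy attainable in a dimension-independent number of calls. The gradient method converges to this level even without quasar-convexity. The second threshold, $2\Delta^2/(\rho^2\mu)$, is the limit of acceleration. Above it, an accelerated method with a bisection on function values is optimal. Below it, no randomized method improves on the order of the gradient method, even with exact function values. A randomized method that uses only inexact gradients and accelerates down to the same threshold is also given.

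*Keywords:* $\Delta$-inexact gradient, $(L_0,L_1)$-smooth function, $\rho$-quasar-convex function, Polyak–Łojasiewicz condition, accelerated method, lower complexity bound

## 1. INTRODUCTION

Objective functions in machine learning are often nonconvex, their curvature may grow with the gradient, and the gradient is seldom known exactly. Growth of the curvature is modeled by $(L_0,L_1)$-smoothness [1, 2]. Convexity is commonly replaced by the Polyak–Łojasiewicz (PL) condition [3] or by quasar-convexity [4]. We ask which accuracy can be reached under these assumptions with an inexact gradient, and at what cost.

Below, $F_0$ bounds the initial gap in the objective, $\varepsilon$ is the target accuracy, and $\kappa=L_0/\mu$.

Our starting point is the work of Ablaev, Stonyakin, Fedotov, Alkousa, Savchuk, and Gasnikov [5]. Their Theorem 1 treats $(L_0,L_1)$-smooth PL functions that are $\rho$-quasar-convex with respect to every solution. Under an upper bound on $\mu$, and while the inexact gradients have norm at least $5\Delta$, it gives linear convergence of a gradient method up to the residual
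$$\Delta\max\{1/L_1,\ \Delta/L_0\}\,\max\{L_1\rho^{-1}\sqrt{2F_0/\mu},\ \kappa\}.$$
The corresponding number of iterations is of order $(\kappa+L_1\rho^{-1}\sqrt{F_0/\mu})\ln(F_0/\varepsilon)$.

For $L_1=0$, the gradient method reaches the unimprovable order of accuracy $\Delta^2/\mu$ on PL functions [6]. With exact gradients, its complexity $\kappa\ln(F_0/\varepsilon)$ is optimal on that class [7]. Exact normalized gradient methods under generalized smoothness and PL conditions were analyzed in [8].

For $L_1=0$, quasar-convexity permits acceleration [4, 9, 10], although the resulting bounds need not beat those that follow from the PL condition alone [11]. Kuruzov and Stonyakin [12] allowed an inexact gradient. Using exact two-dimensional minimization, they reached $\varepsilon=196\Delta^2/(\rho^2\mu)$ in $O(\rho^{-1}\sqrt\kappa\ln(F_0/\varepsilon))$ iterations. They left open whether the factor $1/\rho$ is necessary.

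For convex $(L_0,L_1)$-smooth problems with exact gradients, a term $(L_1R)^{2/3}$, where $R$ is the distance to a solution, appeared in [13]. It is optimal up to logarithms when the initial gap is comparable to $\varepsilon$ [14].

Here we determine the complexity of the class studied in [5]. First, we show that the method of [5] converges to the level $\Delta^2/(2\mu)$ without quasar-convexity or either side condition. Second, above the level $2\Delta^2/(\rho^2\mu)$, we reduce the number of gradient calls to the order
$$\min\Big\{\kappa,\frac{\sqrt\kappa}{\rho}\Big\}\ln\frac{F_0}{\varepsilon}+\min\Big\{L_1\sqrt{\frac{F_0}{\mu}},\ \Big(\frac{L_1^2F_0}{\rho^2\mu}\Big)^{1/3}\Big\}.$$
This method compares function values. A randomized variant avoids them at the price of a larger second term. Third, we prove matching lower bounds, which in particular answer the question of [12]. They also show that acceleration stops exactly at $2\Delta^2/(\rho^2\mu)$, including the constant 2. The complete statement is Theorem 4.

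## 2. PROBLEM STATEMENT AND NECESSARY BACKGROUND

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ with a nonempty solution set $X_*$ and minimum $f^*$. Write $F=f-f^*$. Norms are Euclidean for vectors and spectral for matrices. Let $L_0\ge\mu>0$, $L_1\ge0$, $\rho\in(0,1]$, and $\Delta\ge0$.

**Definition 1.** The class $\mathcal F$ consists of the functions, in all dimensions, for which $F(x_0)\le F_0$ at the starting point and the following conditions hold ($(L_0,L_1)$-smoothness, the PL condition, and $\rho$-quasar-convexity):
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|\quad\text{if }L_1\|y-x\|\le1,\tag{1}$$
$$\|\nabla f(x)\|^2\ge2\mu F(x),\tag{2}$$
$$\langle\nabla f(x),x-x_*\rangle\ge\rho F(x)\quad\text{for all }x_*\in X_*.\tag{3}$$

A gradient call returns an arbitrary vector $\widetilde\nabla f(x)$ with $\|\widetilde\nabla f(x)-\nabla f(x)\|\le\Delta$. A value call returns $f(x)$, as in Algorithm 1 of [5].

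**Definition 2.** The complexity $\mathcal N(\varepsilon)$ is the least number of gradient calls with which a possibly randomized method guarantees $\mathbb EF(\widehat x)\le\varepsilon$ for every $f\in\mathcal F$ and every admissible gradient error. The method knows the parameters of the class. It may make any number of value calls that is bounded independently of $n$.

We use the notation
$$\varepsilon_0=\frac{\Delta^2}{2\mu},\qquad\varepsilon_1=\frac{2\Delta^2}{\rho^2\mu},\qquad b(E)=L_1\sqrt{\frac E\mu},$$
$$A=\min\{\kappa,\sqrt\kappa/\rho\},\qquad B(E)=\min\{b(E),(b(E)/\rho)^{2/3}\}.$$
Fix a margin $\theta\in(0,1/2]$. Constants in $O_\theta$, $\Omega_\theta$, and $\Theta_\theta$ depend only on $\theta$.

Integrating (1) along a segment gives, for $L_1\|y-x\|\le1$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_0+L_1\|\nabla f(x)\|}2\|y-x\|^2.\tag{4}$$
We also need the known quadratic growth property [3].

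**Lemma 1.** *Condition (2) implies $F(x)\ge\frac\mu2\operatorname{dist}^2(x,X_*)$.*

**Proof.** For $0<c<\sqrt{\mu/2}$, let $u$ minimize the coercive function $\sqrt{F(u)}+c\|u-x\|$. If $F(u)>0$, then $\|\nabla\sqrt F(u)\|\le c$, contrary to (2). Hence $u\in X_*$ and $c\|u-x\|\le\sqrt{F(x)}$. Let $c\to\sqrt{\mu/2}$. ∎

Section 3 treats the gradient method and Section 4 the accelerated methods. Section 5 contains the lower bounds and the main theorem.

## 3. GRADIENT METHOD FOR $(L_0,L_1)$-SMOOTH FUNCTIONS WITH THE PL CONDITION

The method of [5] is $x_{k+1}=x_k^+$, where
$$x^+=x-\eta(x)\widetilde\nabla f(x),\qquad\eta(x)=\frac{\alpha}{L_0+L_1(\|\widetilde\nabla f(x)\|+\Delta)},\qquad\alpha\in(0,1].\tag{5}$$

**Lemma 2.** *Under (1) and (2),*
$$f(x^+)\le f(x)-\frac{\eta(x)}2\big(\|\nabla f(x)\|^2-\Delta^2\big).\tag{6}$$
*Moreover, if $E\ge\varepsilon_0$ and $F(x)\le E$, then $F(x^+)\le E$.*

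**Proof.** Let $g=\nabla f(x)$ and $\tilde g=\widetilde\nabla f(x)$. Since $L_1\eta\|\tilde g\|\le1$ and $\eta(L_0+L_1\|g\|)\le1$, inequality (4) gives
$$f(x^+)-f(x)\le-\eta\langle g,\tilde g\rangle+\tfrac\eta2\|\tilde g\|^2=\tfrac\eta2\big(\|\tilde g-g\|^2-\|g\|^2\big).$$
This proves (6). By (2), $F(x^+)\le(1-\mu\eta)F(x)+\mu\eta\varepsilon_0$, and $\mu\eta\le1$. ∎

**Theorem 1.** *Let (1) and (2) hold, $F(x_0)\le F_0$, and $0<\delta\le F_0$. Method (5) satisfies $F(x_k)\le\varepsilon_0+\delta$ for all*
$$k\ge\frac1\alpha\Big(\frac{L_0+3L_1\Delta}{\mu}\ln\frac{F_0}\delta+2\sqrt2\,b(F_0)\Big).\tag{7}$$

**Proof.** Put $e_j=F(x_j)-\varepsilon_0$ and $L=L_0+3L_1\Delta$. Suppose that $e_k>\delta$. By Lemma 2, $e_j>\delta$ for all $j\le k$.

Let $s=\|\nabla f(x_j)\|^2-\Delta^2$. Then $s\ge2\mu e_j$ and $\|\widetilde\nabla f(x_j)\|+\Delta\le\sqrt s+3\Delta$. The function $s/(L+L_1\sqrt s)$ is increasing, so (6) yields
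$$e_j-e_{j+1}\ge\frac{\alpha\mu e_j}{L+L_1\sqrt{2\mu e_j}}=\frac{\alpha}{\Psi'(e_j)},\qquad\Psi(e)=\frac L\mu\ln e+2\sqrt2\,b(e).$$
Since $\Psi$ is increasing and concave, $\Psi(e_{j+1})\le\Psi(e_j)-\alpha$ for $j<k$. Thus $\alpha k<\Psi(F_0)-\Psi(\delta)$, which contradicts (7). ∎

**Remark 1.** The residual in [5, Theorem 1] is at least $\max\{2\varepsilon_0,\sqrt{F_0\varepsilon_1}\}$. The residual $\varepsilon_0$ obtained here for the same method does not depend on $F_0$, $\rho$, $L_0$, or $L_1$.

## 4. ACCELERATED METHODS FOR $(L_0,L_1)$-SMOOTH $\rho$-QUASAR-CONVEX FUNCTIONS

In this section $f\in\mathcal F$ and $\gamma=\theta/12$. Both methods work in stages. A stage has a level $E\ge(1+\theta)\varepsilon_1$, $E>0$, and its starting point is denoted by $x_0$. With $R=\sqrt{2E/\mu}$, we have
$$\Delta R=\rho\sqrt{\varepsilon_1E}\le(1-3\gamma)\rho E,\qquad(1-\gamma)E\ge\varepsilon_1\ge4\varepsilon_0.\tag{8}$$

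### 4.1. A Method with Comparisons of Function Values

The coupling of two sequences by a one-dimensional search comes from [4, 15]. It was used for convex $(L_0,L_1)$-smooth problems in [13, 14]. We update the second sequence by a step of Polyak type. As in [16], boundedness of this sequence prevents the errors from accumulating.

**Algorithm 1** (one stage of the accelerated method).

1. Input: $x_0$ and $E$. Set $z_0=x_0$,
$$N=1+\lfloor8(A+B(E))/\gamma\rfloor,\qquad m=\big\lceil\log_2\big(50(\kappa+b(E)^2)/(\gamma\rho)\big)\big\rceil.$$
2. For $k=0,\dots,N-1$, perform lines 3–5.
3. If $f(z_k)\le f(x_k)$, set $y_k=z_k$. Otherwise start from $(y,w)=(x_k,z_k)$ and bisect $m$ times: the midpoint replaces $y$ if its value is at most $f(x_k)$, and replaces $w$ otherwise. Then set $y_k=y$.
4. Compute $\tilde g_k=\widetilde\nabla f(y_k)$ and set $x_{k+1}=y_k^+$ by (5) with $\alpha=1$.
5. Set $z_{k+1}=z_k-\gamma\rho E\,\tilde g_k/\|\tilde g_k\|^2$, or $z_{k+1}=z_k$ if $\tilde g_k=0$.
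6. Output: $x_N$.

**Lemma 3.** *If $F(x_0)\le E$, then $F(x_N)\le(1-\gamma)E$.*

**Proof.** Assume the contrary. Since $f(y_k)\le f(x_k)$, Lemma 2 gives $(1-\gamma)E<F(y_k)\le E$ for all $k<N$.

Write $g_k=\nabla f(y_k)$, $G_k=\|g_k\|$, and $b=b(E)$. By (2) and (8), $G_k\ge\max\{2\Delta,\sqrt{\mu E}\}$. In particular, $\|\tilde g_k\|\le\frac32G_k$. By (6), the numbers $\delta_k=f(y_k)-f(x_{k+1})$ satisfy
$$\delta_k\ge\frac38\eta(y_k)G_k^2\ge\frac{3G_k^2}{8(L_0+2L_1G_k)},\qquad\sum_k\delta_k\le E.\tag{9}$$
Consequently, $\sum_k\|x_{k+1}-y_k\|\le\sum_k4\delta_k/G_k\le3R$.

Let $x_*$ be a solution nearest to $x_0$. We show by induction that $\|z_k-x_*\|\le R$. For $k=0$ this is Lemma 1. Suppose it holds up to index $k$. As $y_j\in[x_j,z_j]$, the bound on the total step length gives $\|x_k-x_*\|\le4R$. Hence $\|z_k-x_k\|\le5R$.

Put $\ell=L_0+L_1G_k$. Applying (4) to the step $-g_k/\ell$ gives $G_k^2\le2\ell E$. Therefore $L_1G_k\le\ell/2+L_1^2E$ and $\ell\le2\mu(\kappa+b^2)$.

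If bisection is used, its final point $w$ satisfies $f(w)>f(y_k)$ and $\|w-y_k\|\le5R2^{-m}$. In particular, $L_1\|w-y_k\|\le1$. Since $z_k-y_k$ is a positive multiple of $w-y_k$, inequality (4) implies
$$\langle g_k,z_k-y_k\rangle\ge-\frac\ell2\|w-y_k\|\,\|z_k-y_k\|\ge-50(\kappa+b^2)E\,2^{-m}\ge-\gamma\rho E.$$
If $y_k=z_k$, the resulting bound is trivial. Together with (3) and (8), it gives
$$\langle\tilde g_k,z_k-x_*\rangle\ge-\gamma\rho E+(1-\gamma)\rho E-\Delta R\ge\gamma\rho E.$$
It follows that
$$\|z_{k+1}-x_*\|^2\le\|z_k-x_*\|^2-\frac{(\gamma\rho E)^2}{\|\tilde g_k\|^2},\tag{10}$$
which completes the induction.

Set $v_k=G_k/\sqrt{\mu E}\ge1$. Summation of (9) and (10) yields
$$\sum_k\frac{v_k^2}{\kappa+2bv_k}\le\frac83,\qquad\sum_kv_k^{-2}\le\frac9{2\gamma^2\rho^2}.$$
Let $I_0=\{k:bv_k\le\kappa\}$, and let $I_1$ contain the other indices. Then $\sum_{I_0}v_k^2\le8\kappa$ and $\sum_{I_1}v_k\le8b$. Hence $|I_0|\le8\kappa$ and $|I_1|\le8b$. Hölder's inequality also gives
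$$|I_0|\le\Big(\sum_{I_0}v_k^2\Big)^{1/2}\Big(\sum_kv_k^{-2}\Big)^{1/2}\le\frac{6\sqrt\kappa}{\gamma\rho},$$
$$|I_1|\le\Big(\sum_{I_1}v_k\Big)^{2/3}\Big(\sum_kv_k^{-2}\Big)^{1/3}\le7\Big(\frac b{\gamma\rho}\Big)^{2/3}.$$
Thus $N\le8(A+B(E))/\gamma$, a contradiction. ∎

**Theorem 2.** *Let $\varepsilon>0$ and $(1+\theta)\varepsilon_1\le\varepsilon\le F_0/2$. Run Algorithm 1 successively at all levels $E_j=(1-\gamma)^jF_0$ that exceed $\varepsilon$. The output satisfies $F(\widehat x)\le\varepsilon$, and the number of gradient calls is*
$$O\big(\theta^{-2}\,[A\ln(F_0/\varepsilon)+B(F_0)]\big).$$
*Each gradient call is accompanied by $O\big(\ln\frac{\kappa+b(F_0)^2}{\theta\rho}\big)$ value calls.*

**Proof.** Apply Lemma 3 at each stage. There are at most $1+\gamma^{-1}\ln(F_0/\varepsilon)$ stages, and $B(E_j)\le(1-\gamma)^{j/3}B(F_0)$. Summing the stage lengths gives the bound. ∎

### 4.2. A Method without Function Values

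The search can be replaced by the random mixing of the continuized method [10, 17]. We combine it with projection and clipping. For a radius $D\ge R$, put
$$\lambda=\frac\mu\gamma,\quad\tau=\frac1{16(\sqrt\kappa+L_1D)},\quad\sigma=\frac{\tau\rho\gamma(1-3\gamma)}2,\quad N=\Big\lceil\frac2\sigma\ln\frac1\gamma\Big\rceil.$$
If $L_1=0$, take $D=\infty$ and $L_1D=0$. Let $\Pi$ be the projection onto the ball of radius $D$ about $x_0$. Let $\xi_k$ be independent exponential variables with mean $\tau$. Starting from $z_0=x_0$, iterate
$$\begin{gathered}y_k=z_k+e^{-\xi_k}(x_k-z_k),\qquad\tilde g_k=\widetilde\nabla f(y_k),\qquad\eta_k=\min\Big\{\frac{\tau^2}\lambda,\frac{4\tau D}{\|\tilde g_k\|}\Big\},\\ x_{k+1}=y_k-\eta_k\tilde g_k,\qquad z_{k+1}=\Pi\Big(z_k-\frac\tau\lambda\tilde g_k\Big).\end{gathered}\tag{11}$$
The output $\widehat x$ equals $y_k$, $0\le k<N$, with probability proportional to $(1+\sigma)^{-k}$.

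**Lemma 4.** *If $\operatorname{dist}(x_0,X_*)\le D$, then $\mathbb EF(\widehat x)\le\frac{1-\gamma}2(F(x_0)+E)$.*

**Proof.** Let $x_*$ be a solution nearest to $x_0$. Put $g_k=\nabla f(y_k)$ and $\Phi_k=F(x_k)+\frac\lambda2\|z_k-x_*\|^2$.

By (8), $\Delta\le\mu D$. Hence $L_1\eta_k\|\tilde g_k\|\le\frac14$ and $\eta_k(L_0+L_1\|g_k\|)\le\tau^2(\kappa+L_1D)+\frac14\le\frac12$. Now (4) gives
$$F(x_{k+1})\le F(y_k)-\tfrac34\eta_k\|\tilde g_k\|^2+\eta_k\Delta\|\tilde g_k\|\le F(y_k)-\tfrac12\eta_k\|\tilde g_k\|^2+\frac{\tau^2\Delta^2}\lambda.$$
The optimality condition for the projection and the bound $\|z_k-z_{k+1}\|\le2D$ give
$$\begin{aligned}\tfrac\lambda2\|z_{k+1}-x_*\|^2-\tfrac\lambda2\|z_k-x_*\|^2&\le-\tau\langle\tilde g_k,z_{k+1}-x_*\rangle-\tfrac\lambda2\|z_{k+1}-z_k\|^2\\&\le-\tau\langle\tilde g_k,z_k-x_*\rangle+\tfrac12\eta_k\|\tilde g_k\|^2.\end{aligned}$$
Integration by parts in $\xi_k$ shows that the conditional expectation of $F(y_k)-\tau\langle g_k,z_k-y_k\rangle$ equals $F(x_k)$. Adding the two inequalities and using (3), we obtain
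$$\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k-\tau\rho\,\mathbb EF(y_k)+\tau\Delta\,\mathbb E\|z_k-x_*\|+\tau^2\Delta^2/\lambda.$$
Here $\|z_k-x_*\|\le R/2+\Phi_k/(\lambda R)$. By (8), $\tau\Delta/(\lambda R)\le\sigma\le\gamma$ and $\Delta R(\frac12+\gamma)\le\frac{1-\gamma}2\rho E$. Therefore
$$\mathbb E\Phi_{k+1}\le(1+\sigma)\mathbb E\Phi_k-\tau\rho\Big(\mathbb EF(y_k)-\frac{1-\gamma}2E\Big).$$
Sum with the weights $(1+\sigma)^{-k-1}$, whose total is at least $(1-\gamma)/\sigma$. By Lemma 1, $\Phi_0\le(1+1/\gamma)F(x_0)$. Thus
$$\mathbb EF(\widehat x)-\frac{1-\gamma}2E\le\frac{(1-3\gamma)(1+\gamma)}{2(1-\gamma)}F(x_0)\le\frac{1-\gamma}2F(x_0).\qquad∎$$

**Theorem 3.** *Let $\varepsilon$ be as in Theorem 2 and $p\in(0,1)$. Restarts of (11) use no function values and*
$$O_\theta\Big(\frac{\sqrt\kappa}\rho\ln\frac{F_0}\varepsilon+\frac{b(F_0)}{\rho\sqrt p}\Big)$$
*gradient calls. The output satisfies $\mathbb E[F(\widehat x)\mathbf 1_{\mathcal E}]\le\varepsilon$ for an event $\mathcal E$ of probability at least $1-p$. If $L_1=0$, then $\mathbb EF(\widehat x)\le\varepsilon$.*

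**Proof.** Use the levels $E_j$ of Theorem 2. Put $c=\sqrt{1-\gamma}$, $p_j=p(1-c)c^j$, and $D_j=\sqrt{2E_j/(\mu p_j)}$. Let $x^j$ be the input of stage $j$, and let $\mathcal E_j$ be the event that $\operatorname{dist}(x^i,X_*)\le D_i$ for all $i<j$.

Lemma 4 gives $\mathbb E[F(x^j)\mathbf 1_{\mathcal E_j}]\le E_j$ by induction. Lemma 1 and Markov's inequality then give $\mathbb P(\mathcal E_j\setminus\mathcal E_{j+1})\le p_j$, and $\sum_jp_j\le p$. Stage $j$ costs $O_\theta((\sqrt\kappa+L_1D_j)/\rho)$ calls, and $\sum_jL_1D_j=O_\theta(b(F_0)/\sqrt p)$. If $L_1=0$, take all $D_j=\infty$, so that every $\mathcal E_j$ holds. ∎

## 5. LOWER BOUNDS AND THE OPTIMAL COMPLEXITY

We use a randomly rotated chain that reveals one coordinate per call, following [18]. A quadratic with flat spots on geometrically decreasing scales was used for PL functions in [7]. Our chain has two further features. Its links have exponential tails, which gives $(L_0,L_1)$-smoothness. Its flat spots may have a small slope, which secures quasar-convexity and which the gradient error conceals.

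### 5.1. Construction of the Hard Functions

Put $\nu=\theta/300$ and $\bar a=\frac12+12\nu$. Take real parameters $P,Q\ge2$, $\beta\in[0,1]$, $r_1>0$, and an integer $T\ge1$. Assume that
$$Q\le\nu P^2/200,\qquad Q(\rho\bar a-\beta)\le P/20.\tag{12}$$
Set $K=P/\nu$, $q=1-1/Q$, $r_i=r_1q^{(i-1)/2}$, and $r=(r_1,\dots,r_T)$.

Let $\chi(s)$ equal $0$ for $s\le1$, $3(s-1)^2-2(s-1)^3$ on $[1,2]$, and $1$ for $s\ge2$. Then $0\le\chi'\le\frac32$ and $|\chi''|\le6$. Second derivatives are understood almost everywhere. Define
$$\varphi(s)=\int_s^\infty(e^{-|u|}-e^{-K})_+\,du,\qquad\omega(t)=\int_1^t\big[u-\beta-(1-\beta)\chi(Ku)-P\chi(-Ku)\big]\,du.$$
Since $K\ge1200$, we have
$$0\le\varphi\le2,\qquad\varphi'\le0,\qquad|\varphi''|\le|\varphi'|+e^{-K}\le1,\qquad\varphi'\le-\tfrac18\ \text{ on }[-2,2].$$
Also $\varphi(Kt)\le(1-t)^2$ for $t\ge2/K$. For $t\le\frac12$ this follows from $\varphi(Kt)\le e^{-2}$. For $t\ge\frac12$ it follows from $\varphi(K)=\varphi'(K)=0$ and $|\varphi''|\le e^{-K/2}$ on $[K/2,\infty)$.

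For $y\in\mathbb R^T$, write $t_i=y_i/r_i$ and $s_i=Kt_i$. Define
$$h(y)=\sum_{i=1}^Tr_i^2a_i,\qquad a_i=\omega(t_i)+\nu\varphi(s_i)+\nu q(1-\chi(s_i))(2-\varphi(s_{i+1})).$$
Terms containing $s_{T+1}$ are omitted, and we set $\chi(s_0)=1$. Then $\partial h/\partial y_i=r_id_i$, where
$$d_i=\omega'(t_i)+P\chi(s_{i-1})\varphi'(s_i)-Pq\chi'(s_i)(2-\varphi(s_{i+1})).\tag{13}$$

**Lemma 5.** *All $a_i$ are nonnegative, and $h$ vanishes exactly at $r$. If $|s_i|<2$, then $\frac12-2\nu\le a_i\le\bar a$. Moreover,*
$$2h\le(1+3\nu)\|\nabla h\|^2,\qquad\langle\nabla h(y),y-r\rangle\ge\rho h(y),\tag{14}$$
$$\|\nabla^2h\|\le\min\{20PK,\ 2+200K\|\nabla h\|/r_T\}.\tag{15}$$

**Proof.** The last two terms of (13) are nonpositive and vanish for $t_i\ge1$. There are three types of indices.

(a) Let $s_i\ge2$. Then $\omega(t_i)=\frac12(t_i-1)^2$, so
$$\tfrac12(t_i-1)^2\le a_i\le(\tfrac12+\nu)(t_i-1)^2,\qquad d_i(t_i-1)\ge(t_i-1)^2.$$
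Hence $2a_i\le(1+2\nu)d_i^2$ and $d_i(t_i-1)\ge a_i$.

(b) Let $|s_i|<2$. On $[-2/K,2/K]$ we have $-2P\le\omega'\le2/K$. Also $\omega(2/K)=\frac12(1-2/K)^2$ and $1/K\le\nu/2$. Thus $\frac12-2\nu\le\omega\le\frac12+8\nu$ on this interval, which gives the stated bounds on $a_i$. Since $-d_i\ge\beta-t_i$,
$$d_i(t_i-1)\ge(\beta-t_i)(1-t_i)\ge\beta-4/K.$$

(c) Let $s_i\le-2$. Put $u=-\omega'(t_i)=|t_i|+\beta+P$, so that $-d_i\ge u$. Integrating $\omega'$ from $t_i$ to $-2/K$ gives
$$0<a_i\le1+\min\{(u^2-P^2)/2,\ u|t_i|\}.$$
Hence $2a_i\le d_i^2$ and $d_i(t_i-1)\ge u+u|t_i|\ge a_i+P/2$.

This proves the first assertions. It also proves (14) when all indices have type (a).

Otherwise, let $j$ be the first index with $s_j<2$. Then $\chi(s_{j-1})=1$. If $j$ has type (b), then $-d_j\ge\beta-t_j+P/8$, and so $d_j(t_j-1)\ge\beta-4/K+P/10$. For either type of $j$,
$$\|\nabla h\|\ge r_j|d_j|\ge r_jP/10.\tag{16}$$
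The sum of $r_i^2$ over indices of type (b) is at most $\sum_{i\ge j}r_i^2\le Qr_j^2$. By (16) and (12),
$$2h\le(1+2\nu)\|\nabla h\|^2+2Qr_j^2\le(1+3\nu)\|\nabla h\|^2.$$
Similarly, using (12) and $4Q/K\le\nu^2P/50\le P/20$,
$$\sum_ir_i^2\big(d_i(t_i-1)-\rho a_i\big)\ge r_j^2\Big(\frac P{10}-Q(\rho\bar a-\beta)_+-\frac{4Q}K\Big)\ge0.$$
This proves (14).

The Hessian is tridiagonal. Its diagonal entries have modulus at most $1+(\frac32+1+12)PK$, and its other entries have modulus at most $\frac32PK$. So $\|\nabla^2h\|\le20PK$. If $j$ exists, the second bound in (15) follows from (16).

If all indices have type (a), the Hessian is diagonal with entries $1+PK\varphi''(s_i)$. In this case $P|\varphi'(s_i)|\le|d_i|$. The entries therefore have modulus at most $2+K|d_i|\le2+K\|\nabla h\|/r_T$. ∎

The function $H(y)=h(y)-\frac12\|y\|^2$ has a bounded Lipschitz gradient. Let $U\in\mathbb R^{n\times T}$ have orthonormal columns $u_1,\dots,u_T$. With $\mu'=(1+3\nu)\mu$ and $\zeta(x)=1-\chi(\|x\|/W)$, define
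$$f_U(x)=\mu'\Big(\tfrac12\|x\|^2+\zeta(x)H(U^\top x)\Big).$$

**Lemma 6.** *Let $W$ be sufficiently large, independently of $n$ and $U$. Then $f_U$ has the unique minimizer $Ur$, has minimum zero, and satisfies (2) and (3). It satisfies (1) if*
$$\kappa\ge22PK,\qquad\text{or if}\qquad\kappa\ge5\ \text{ and }\ L_1\ge400K/r_T.\tag{17}$$

**Proof.** For $\|x\|\le W$,
$$f_U(x)=\mu'\big(h(U^\top x)+\tfrac12\|x-UU^\top x\|^2\big),$$
so (2) and (3) follow from (14). For $\|x\|\ge W$, uniformly as $W\to\infty$,
$$f_U=\tfrac{\mu'}2\|x\|^2+O(\|x\|),\qquad\nabla f_U=\mu'x+O(1),\qquad\nabla^2f_U=\mu'(I+\zeta U\nabla^2H\,U^\top)+O(1/W).$$
For large $W$, the function is thus positive in this region. It satisfies (2) and (3) there because $\mu'>\mu$ and $\rho<2$. By (15) and these expansions, in both regions
$$\|\nabla^2f_U\|\le\min\{22\mu PK,\ 2\mu'+200K\|\nabla f_U\|/r_T\}.$$
The right-hand side is continuous, so it bounds the local Lipschitz constant of $\nabla f_U$ everywhere. The first case of (17) follows.

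For the second case, apply Grönwall's inequality on a segment of length at most $1/c_1$. It turns a bound $c_0+c_1\|\nabla f_U\|$ on the local Lipschitz constant into (1) with the constants $(2c_0,2c_1)$. ∎

We equip $f_U$ with the inexact gradient $\widetilde\nabla f_U(x)=\nabla f_U(x)+\mu'\beta\zeta(x)Ur$. Its error is at most $\mu'\beta\|r\|$, and
$$\widetilde\nabla f_U(x)=c(x)x+\mu'\zeta(x)\sum_{i=1}^Tr_i(d_i-t_i+\beta)u_i.\tag{18}$$
All scalar coefficients here depend only on $\|x\|$ and $y=U^\top x$. By (13), the $i$th term of the sum vanishes if $i\ge2$ and $|s_{i-1}|,|s_i|\le1$.

**Lemma 7.** *Let $W$ be sufficiently large and let $U$ be uniformly distributed. Suppose a method makes at most $k<T$ gradient calls and fewer than $M$ calls in all, where $M$ is independent of $n$. With probability tending to one as $n\to\infty$, its output satisfies*
$$f_U(\widehat x)\ge\mu'\big(\tfrac12-2\nu\big)\sum_{i>k}r_i^2.\tag{19}$$

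**Proof.** Fix the random seed of the method and regard the output as a final value query. Consider a modified run in which the $l$th gradient answer retains only the terms $i\le l$ of the sum in (18).

Call a query *$i$-early* if it is posed before the $i$th gradient answer is received. Such a query is determined by $u_1,\dots,u_{i-1}$ and the vectors $U^\top x$ at the preceding queries. Apply Gram–Schmidt orthogonalization to $u_1,\dots,u_{i-1}$ followed by the $i$-early queries. Denote the new vectors by $e_1,\dots,e_M$, taking zero for a dependent or absent query.

Condition on $u_1,\dots,u_{i-1}$ and $U^\top e_1,\dots,U^\top e_{l-1}$. Then $e_l$ is determined, and the conditional law of $U$ is invariant under all rotations fixing $u_1,\dots,u_{i-1},e_1,\dots,e_{l-1}$. Hence $\mathbb E\langle u_i,e_l\rangle^2\le1/(n-T-M)$. The projection of $u_i$ onto the span of the $i$-early queries therefore has mean square at most $M/(n-T-M)$.

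By Markov's inequality and a union bound, the following event has probability tending to one: for every $i$, every $i$-early query with $\|x\|\le2W$ has $|s_i|\le1$.

The $l$th gradient query is $i$-early for all $i\ge l$, and $\zeta=0$ for $\|x\|\ge2W$. On this event all discarded terms vanish, so the modified run coincides with the true one.

The output is $i$-early for all $i>k$. If $\|\widehat x\|\le W$, then (19) follows from Lemma 5. If $\|\widehat x\|>W$, it holds because $W$ is large. ∎

### 5.2. The Main Theorem

**Theorem 4.** *For every $\theta\in(0,1/2]$ there is $\kappa_0(\theta)$ such that the following holds for all $\kappa\ge\kappa_0(\theta)$, $L_1\ge0$, $\rho\in(0,1]$, $\Delta\ge0$, and $0<\varepsilon\le F_0/2$.*

*(i) If $\varepsilon\ge(1+\theta)\varepsilon_1$, then*
$$\mathcal N(\varepsilon)=\Theta_\theta\Big(A\ln\frac{F_0}\varepsilon+B(F_0)\Big).$$

*(ii) If $(1+\theta)\varepsilon_0\le\varepsilon\le(1-\theta)\varepsilon_1$, then, with $F_1=\min\{F_0,\varepsilon_1\}$,*
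$$\mathcal N(\varepsilon)=\Theta_\theta\Big(A\ln\frac{F_0}\varepsilon+B(F_0)+\kappa\ln\frac{F_1}\varepsilon+b(F_1)\Big).$$

*(iii) If $\varepsilon<\varepsilon_0$, then $\mathcal N(\varepsilon)=\infty$.*

*The upper bounds are attained by deterministic methods and hold for all $\kappa\ge1$.*

**Proof.** *Upper bounds.* Part (i) is Theorem 2.

In part (ii), if $F_0\ge4\varepsilon_1$, first apply Theorem 2 with accuracy $2\varepsilon_1$. In either case the gap is now at most $4F_1$. Apply Theorem 1 with $\alpha=1$ and $\delta=\varepsilon-\varepsilon_0\ge\theta\varepsilon/2$. We have $L_1\Delta/\mu\le\sqrt2\,b(\varepsilon)$, $\ln(F_1/\varepsilon)\ge\theta$, and
$$b(\varepsilon)\ln\frac{8F_1}{\theta\varepsilon}=O_\theta(b(F_1)).$$
So this phase costs $O_\theta(\kappa\ln(F_1/\varepsilon)+b(F_1))$ calls.

*Lower bounds in (i) and (ii).* Take $x_0=0$. For $Q\ge2$, we use two settings of the parameters, both of which satisfy (12):

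- Setting I, used in both parts: $E=F_0$, $\beta=0$, $P=\max\{\sqrt{200Q/\nu},\,20\rho Q\}$.
- Setting II, used in part (ii): $E=F_1$, $\beta=\rho\bar a$, $P=\sqrt{200Q/\nu}$.

In both settings $\ln(E/\varepsilon)\ge\theta$. For an integer $k$ with $0\le k\le\frac Q4\ln(E/\varepsilon)$, put
$$r_1^2=\frac{2(1-51\nu)E}{\mu'Q},\qquad T=k+\lceil Q\ln(1/\nu)\rceil.$$
Then $\|r\|^2\le Qr_1^2$ and $f_U(0)\le\mu'\bar a\|r\|^2\le F_0$. The gradient is exact in Setting I. In Setting II its squared error is at most
$$(1+24\nu)^2(1+3\nu)(1-51\nu)\frac{\rho^2\mu E}2\le\frac{\rho^2\mu\varepsilon_1}2=\Delta^2.$$
Since $q^{T-k}\le\nu$ and $q\ge e^{-2/Q}$, the right-hand side of (19) equals
$$(1-4\nu)(1-51\nu)E(q^k-q^T)\ge(1-56\nu)Ee^{-2k/Q}>Ee^{-\theta/2-2k/Q}\ge\varepsilon.$$
By Lemma 7, for large $n$ some $U$ forces an expected error greater than $\varepsilon$. By Lemma 6, $\mathcal N(\varepsilon)>k$ whenever (17) holds. We arrange (17) in two ways.

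First, define $Q$ by $22P^2=\nu\kappa$, which gives the first case of (17). Then $Q=\Theta_\theta(A)$ in Setting I and $Q=\Theta_\theta(\kappa)$ in Setting II. Since $A\ge\sqrt\kappa$, a suitable $\kappa_0(\theta)\ge5$ ensures $Q\ge2$. Taking the largest admissible $k$, we obtain the respective lower bounds
$$\Omega_\theta\big(A\ln(F_0/\varepsilon)\big)\qquad\text{and}\qquad\Omega_\theta\big(\kappa\ln(F_1/\varepsilon)\big).\tag{20}$$

Second, define $Q$ by $400P\sqrt Q=\nu^2b(E)$. Then $Q=\Theta_\theta(B(F_0))$ in Setting I and $Q=\Theta_\theta(b(F_1))$ in Setting II. If $Q<2$, the corresponding term is absorbed by (20). Otherwise take $k=\lfloor\theta Q/4\rfloor$. Then $q^{T-1}\ge e^{-\theta/2}\nu^2$, and hence
$$r_T\ge\nu\sqrt{\frac E{\mu Q}},\qquad\frac{400K}{r_T}\le\frac{400P\sqrt Q}{\nu^2}\sqrt{\frac\mu E}=L_1.$$
This is the second case of (17), so $\mathcal N(\varepsilon)\ge\theta Q/4$. Every term in (i) and (ii) is now a lower bound up to a constant, and therefore so is their sum.

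*Part (iii).* Let $f(x)=\frac\mu2\|x-cu\|^2$, where $u$ is a uniformly random unit vector and $\mu c^2/2=\min\{F_0,\varepsilon_0\}>\varepsilon$. The answer $\widetilde\nabla f(x)=\mu x$ is admissible, and a query reveals only $\langle u,x\rangle$. As in Lemma 7, the projection of $u$ onto the span of all queries and the output tends to zero in mean square as $n\to\infty$. Thus $\liminf_n\mathbb EF(\widehat x)\ge\mu c^2/2>\varepsilon$. ∎

**Remark 2.** The margin $\theta$ is arbitrary, so both thresholds are exact. For example, let $\rho=1$ and $F_0=8\Delta^2/\mu$. Reaching the accuracy $2.01\Delta^2/\mu$ takes $\Theta(\sqrt\kappa+(L_1\Delta/\mu)^{2/3})$ gradient calls. Reaching $1.99\Delta^2/\mu$ takes $\Theta(\kappa+L_1\Delta/\mu)$.

**Remark 3.** For $L_1=\Delta=0$, part (i) answers the question of [12] for the PL class. The factor $1/\rho$ is necessary for $\rho\ge\kappa^{-1/2}$, and the gradient method is optimal for smaller $\rho$. For any $L_1$, part (ii) shows that method (5) with $\alpha=1$ is optimal whenever $F_0\le\varepsilon_1$.

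**Remark 4.** If value calls are counted too, Theorem 4 remains valid up to the logarithmic factor in Theorem 2. For $L_1=0$ they can be avoided altogether. Indeed, Theorems 1 and 3 then attain the bounds in (i) and (ii), because the contraction in the proof of Lemma 2 has a constant coefficient and passes to expectations.

## 6. CONCLUSIONS

The optimal number of inexact gradient calls has been determined for $(L_0,L_1)$-smooth quasar-convex functions with the PL condition, for $\kappa$ above a constant and accuracies separated from two thresholds. An optimal strategy accelerates until the gap approaches $2\Delta^2/(\rho^2\mu)$. It then takes gradient steps, which approach the limiting accuracy $\Delta^2/(2\mu)$. Neither threshold can be lowered by randomization or by exact function values.

Two questions remain open. We do not know whether the term $(b(F_0)/\rho)^{2/3}$ can be attained without function values, since Theorem 3 gives a term linear in $b(F_0)$. We have also not determined the optimal dependence on $\theta$, which describes the complexity very close to the thresholds.
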